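\documentclass[a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{remark}{Remark}
\newcommand\E{{\mathbb E}}
\newcommand\Prob{{\mathbb P}}
\newcommand\R{{\mathbb R}}
\newcommand\Ball{{\mathbb B}}
\newcommand\cP{{\mathcal P}}
\newcommand\eps{\varepsilon}

\title{Landscape depth of isotropic Gaussian fields:\\
a Brunn--Minkowski inequality and a formula for convex bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ be a centered isotropic Gaussian field whose covariance is valid in every dimension and has a finite second spectral moment. Let $M(T)$ be the mean of its maximum over $T\subset\R^d$. We consider compact sets contained in a ball of fixed radius, as $d\to\infty$; then $M(T)$ is at most of order $\sqrt d$. We prove that, up to an error $o(\sqrt d)$, $M$ is concave under Minkowski addition, whatever the shapes of the sets. For convex bodies we identify $M$, with the same accuracy, through an infimum of iterated Wills functionals. It follows that, up to $o(\sqrt d)$, the ball maximizes $M$ among sets of given mean width, and the cube maximizes $M$ among symmetric convex bodies in John position.

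\medskip\noindent\emph{Keywords:} Brunn--Minkowski inequality, Convex bodies, Gaussian fields, High dimension, Wills functional.
\end{abstract}

\section{Introduction}

This paper describes how the bottom of a high-dimensional isotropic Gaussian landscape depends on the parameter set. Aza\"{\i}s and Delmas \cite{AD} computed the exponential growth rate of the mean number of critical points of index $k$ below a given level in a set $T\subset\R^d$, and used its sign to describe the lowest layers of the landscape. By stationarity this mean sees only the volume of $T$. The actual bottom of the landscape is located at $-M(T)+O_{\Prob}(1)$, where
$$
M(T):=\E\max_{x\in T}X(x).
$$
We call $M(T)$ the depth of $T$. It is not a function of the volume: a small cube and a ball of the same volume have depths whose ratio is close to $\sqrt e$ (Section \ref{s:example}). Two questions arise. Does the depth still obey the inequalities of volume? And can it be computed?

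We answer both for covariances that are valid in every dimension and have a finite second spectral moment, and for compact sets contained in a ball of fixed radius. The ball and the cube $[0,L/\sqrt d]^d$ of \cite{AD} are examples of such sets. First, for any two such sets and any $\alpha\in[0,1]$,
\begin{equation}\label{e:BM}
M\big((1-\alpha)A_0+\alpha A_1\big)\geq(1-\alpha)M(A_0)+\alpha M(A_1)-o(\sqrt d).
\end{equation}
For a linear field there is equality, since the mean width is additive. In general nothing similar holds path by path: the field may have exponentially many local maxima, and its value at a point between two of them need not be large. Second, for every convex body $K$ of this kind,
\begin{equation}\label{e:formula}
M(K)=\inf_m\Big\{W_m(K)+\frac12\int_0^Sm(s)D(s)\,ds\Big\}+o(\sqrt d).
\end{equation}
Here $m$ runs over the positive nondecreasing step functions, $S$ and $D$ depend only on the covariance, and $W_m(K)$ is an explicit iterated Gaussian integral that involves only $K$, $m$ and $S$. For constant $m$, $e^{mW_m(K)}$ is the Wills functional of a dilate of $K$, that is, the sum of its intrinsic volumes.

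Formula \eqref{e:formula} is of Parisi type \cite{G,T1}. For a particle in an isotropic potential confined to a ball, such a formula was predicted by Fyodorov and Sommers \cite{FS}. Klimovsky \cite{K} proved an upper bound for product sets and announced the equality for products and balls. The lower bounds of \cite{T1,T2,P}, and the recent ones of \cite{BM,CHI} for non-convex interactions, concern product spaces or spheres. A general convex body has neither structure. To our knowledge \eqref{e:formula} for general convex bodies, and \eqref{e:BM}, are new.

Several ingredients come from earlier work. The upper bound is Guerra's interpolation \cite{G}. The description of $W_m$ by a control problem is that of Auffinger and Chen \cite{AC}; see also \cite{M2}, and \cite{V,Mo} for constant $m$. Averaging controls driven by the same Brownian motion is Borell's proof of the Pr\'ekopa--Leindler inequality \cite{Bo}, extended by Lehec \cite{Le}. In the lower bound we follow a characteristic of Mourrat's Hamilton--Jacobi equation \cite{M1}, in the manner of the adaptive interpolation of \cite{BaM}. The concentration that this requires comes from the following observation: given the sampled point, the disorder is strongly log-concave. Convexity in the disorder was exploited by Chen \cite{C}, and our way of prescribing the law of the sampled point is close in spirit to the prescribed empirical measures of \cite{CHI}.

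The main results are Theorem \ref{t:BM}, which is \eqref{e:BM}, and Theorem \ref{t:convex}, which is \eqref{e:formula}. Corollary \ref{c:extremal} gives extremal properties of the ball and of the cube. These results concern the extreme value of the field. They do not determine the typical number of its critical points.

\section{Assumptions, notations and background}

Throughout, $X$ is a centered Gaussian field on $\R^d$ with
$$
\E X(x)X(y)=\mathbf r(|x-y|^2),\qquad \mathbf r(q)=\int_0^{+\infty}e^{-qw}\,G(dw),
$$
where the probability measure $G$ does not depend on $d$. By Schoenberg's theorem these are the continuous isotropic covariances with unit variance that are valid in every dimension. We assume
$$
0<S:=-2\mathbf r'(0)<+\infty .
$$
Thus $S$ is the second spectral moment, $\E(X(x)-X(y))^2\leq S|x-y|^2$, and we take $X$ continuous. All parameter sets are nonempty and compact, a convex body is a convex such set, and $\Ball(R)$ is the centered closed ball of radius $R$. By the Sudakov--Fernique inequality, $0\le M(T)\leq R\sqrt{Sd}$ when $T\subset\Ball(R)$.

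Set $\Gamma(q):=1-\mathbf r(2q)$. This function is concave, and $\Gamma'$ decreases from $S$ to $0$. Let $D:(0,S]\to[0,+\infty)$ be the inverse of $\Gamma'$. For $0\le s\le S$,
$$
\Gamma^*(s):=\sup_{q\geq0}\{\Gamma(q)-sq\}=\int_s^SD(\sigma)\,d\sigma\leq1 .
$$

We use the following standard consequence of the Bakry--\'Emery criterion \cite[Chapter 5]{Led}.

\begin{proposition}\label{p:BE}
Let $\mu$ be a probability measure with a log-concave density with respect to the standard Gaussian measure. If $h$ is $\ell$-Lipschitz, then $\int e^{h-\int h\,d\mu}d\mu\leq e^{\ell^2/2}$.
\end{proposition}

\subsection{The iterated Wills functional}

A \emph{scheme} is a positive nondecreasing step function $m$ on $(0,S]$, say $m=m_j$ on $I_j=(s_{j-1},s_j]$ with $0=s_0\le\dots\le s_p=S$. Let $B$ be a standard Brownian motion in $\R^d$. Given a Lipschitz function $\Phi(s_p,\cdot)$, define
\begin{equation}\label{e:rec}
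\Phi(s,y):=\frac1{m_j}\log\E\exp\big(m_j\Phi(s_j,y+B_{s_j}-B_s)\big),\qquad s_{j-1}\leq s<s_j .
\end{equation}
For $s<s_p$ this function is smooth in $y$, has the same Lipschitz bound, and solves
\begin{equation}\label{e:pde}
\partial_s\Phi+\tfrac12\big(\Delta\Phi+m|\nabla\Phi|^2\big)=0 .
\end{equation}
With $\kappa=\int_0^Sm$ and $\Phi(S,y)=\max_{x\in T}\{\langle x,y\rangle-\kappa|x|^2/2\}$, we set
$$
W_m(T):=\Phi(0,0),\qquad c(m):=\frac12\int_0^SmD,\qquad \cP(T):=\inf_m\{W_m(T)+c(m)\}.
$$
When $m$ is constant and $K$ is convex, $e^{mW_m(K)}$ is the sum of the intrinsic volumes of $m\sqrt{S/2\pi}\,K$, see \cite{V}.

For a bounded progressively measurable process $u$, put
$$
G_m(x,u):=\langle x,B_S\rangle-\int_0^S\langle u_s,dB_s\rangle-\frac12\int_0^Sm(s)|x-u_s|^2ds .
$$
This is a concave function of the pair $(x,u)$.

\begin{lemma}\label{l:control}
Let $\underline m=\min m$. For every such $u$, in any filtration for which $B$ is a Brownian motion,
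$$
\E\exp\Big(\underline m\big[\max_{x\in T}G_m(x,u)-W_m(T)\big]\Big)\leq1 .
$$
In particular $\E\max_TG_m(\cdot,u)\leq W_m(T)$. Moreover there is a process $u$ adapted to $B$, with $|u|\leq\max_T|x|$, such that $\max_TG_m(\cdot,u)=W_m(T)$ almost surely.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l:control}]
Let $Y_s=B_s+\int_0^smu$ and $\xi_s=\nabla\Phi(s,Y_s)-u_s$. By It\^o's formula and \eqref{e:pde},
\begin{align*}
\max_TG_m(\cdot,u)&=\Phi(S,Y_S)-\int\langle u,dB\rangle-\frac12\int m|u|^2\\
&=W_m(T)+\int\langle\xi,dB\rangle-\frac12\int m|\xi|^2 .
\end{align*}
The first claim follows from the exponential martingale of $\underline m\,\xi$. For the last one, solve $dY=m\nabla\Phi(s,Y)\,ds+dB$, whose drift is bounded and is Lipschitz away from $s=S$. Taking $u_s=\nabla\Phi(s,Y_s)$ gives $\xi=0$.
\end{proof}

If $x,\hat x$ and $u$ take their values in $\Ball(R)$ and $|x-\hat x|\leq\delta$, then
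\begin{equation}\label{e:round}
|G_m(x,u)-G_m(\hat x,u)|\leq\delta|B_S|+2\delta RS\max m .
\end{equation}
Hence, if $T,T'\subset\Ball(R)$ are at Hausdorff distance at most $\delta$,
\begin{equation}\label{e:roundW}
|W_m(T)-W_m(T')|\leq\delta\sqrt{Sd}+2\delta RS\max m .
\end{equation}

\subsection{The interpolating model}

Let $E$ be finite. Write $X(x)=\langle v_0(x),g_0\rangle$ on $E$, with $g_0$ a standard Gaussian vector and $|v_0(x)|=1$. For $1\le j\le p$ let $v_j(x)=x$, and let $g_j$ be independent standard Gaussian vectors in $\R^d$. We denote by $\gamma$ the law of $g=(g_0,\dots,g_p)$. Given real numbers $a_0,\dots,a_p$, positive numbers $m_0,\dots,m_{p+1}$ and $w:E\to\R$, define
$$
\Phi_{p+1}=U:=\sum_{j=0}^pa_j\langle v_j(x),g_j\rangle+w(x),\qquad
\Phi_p:=\frac1{m_{p+1}}\log\sum_{x\in E}e^{m_{p+1}U},
$$
$$
\Phi_{j-1}:=\frac1{m_j}\log\E_{g_j}e^{m_j\Phi_j}\quad(j=p,\dots,0),\qquad\Psi_E:=\Phi_{-1}.
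$$
Each $\Phi_j$ is convex in $g$, with the same Lipschitz bound as the functions $U(\cdot,x)$. The Gibbs law of $(g,x)$ is
\begin{align}
\pi(dg,x)&:=\exp\Big(\sum_{j=0}^{p+1}m_j(\Phi_j-\Phi_{j-1})\Big)\gamma(dg)\nonumber\\
&\phantom{:}=\exp\Big(m_{p+1}U-m_0\Psi_E-\sum_{j=0}^p(m_{j+1}-m_j)\Phi_j\Big)\gamma(dg).\label{e:pi}
\end{align}
Under $\pi$, let $x_j'$ be a conditionally independent copy of $x$ given $g_0,\dots,g_j$, and let $Q_j:=|x-x'_j|^2/2$. We put
$$
t=a_0^2,\qquad s_0=0,\qquad s_j=a_1^2+\dots+a_j^2,\qquad\kappa=\sum_{j=1}^pm_j(s_j-s_{j-1}).
$$

We have $\partial_{a_i}\Psi_E=\E_\pi\langle v_i(x),g_i\rangle$, and $\nabla_{g_i}\Phi_j=a_i\E_\pi[v_i(x)\mid g_0,\dots,g_j]$ for $i\leq j$. A Gaussian integration by parts in \eqref{e:pi} therefore gives
$$
\partial_{a_i}\Psi_E=a_i\Big(m_i\E_\pi|v_i(x)|^2+\frac12\sum_{j=i}^p(m_{j+1}-m_j)\E_\pi|v_i(x)-v_i(x_j')|^2\Big).
$$
When all the $a_j$ are positive, this reads, for fixed $w$ and $m$,
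\begin{equation}\label{e:ibp}
d\Psi_E=\frac{m_0}2dt+\frac{\E_\pi|x|^2}2d\kappa+\frac12\sum_{j=0}^p(m_{j+1}-m_j)\big(\E_\pi\Gamma(Q_j)\,dt+\E_\pi Q_j\,ds_j\big).
\end{equation}
Note also that when $t=0$, $s_p=S$ and $w=-\kappa|x|^2/2$,
\begin{equation}\label{e:PsiW}
W_m(E)\leq\Psi_E\leq W_m(E)+(\log|E|)/m_{p+1}.
\end{equation}

\begin{proposition}\label{p:guerra}
In every dimension and for every compact set $T$, $M(T)\leq\cP(T)$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{p:guerra}]
By monotonicity we may assume that $T$ is finite. Fix a scheme with $0=s_0<\dots<s_p=S$, and take $m_0\leq m_1$ and $m_{p+1}\geq m_p$. Consider $\Psi_T-m_0t/2$ with $w=-\kappa|x|^2/2$ along the path $(t,s)=(1-\tau,\tau s)$. By \eqref{e:ibp} its derivative in $\tau$ is
$$
\frac12\sum_{j=0}^p(m_{j+1}-m_j)\E_\pi[s_jQ_j-\Gamma(Q_j)]\geq-\frac12\sum_{j=0}^p(m_{j+1}-m_j)\Gamma^*(s_j)\geq-c(m).
$$
At $\tau=0$ the quantity is at least $M(T)-m_0/2$. At $\tau=1$ use \eqref{e:PsiW}. Then let $m_0\to0$ and $m_{p+1}\to\infty$.
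\end{proof}

\section{Asymptotics of the depth}

From now on $n:=\sqrt d$, and all sets lie in $\Ball(R)$ with $R$ fixed. We fix $\delta\in(0,1)$ and an integer $p\geq2$, and set
$$
\beta:=\delta^{-1/2},\qquad\Lambda:=\log(1+2R/\delta).
$$
The letter $\eps$ denotes positive quantities, which may change from line to line, which depend only on $(\mathbf r,R,\delta,p)$, and which satisfy $\lim_{\delta\to0}\limsup_{p\to\infty}\eps=0$. Examples are $\Lambda/\beta$, $\beta\delta$ and $\beta/\sqrt p$. All other limits are taken as $d\to\infty$, possibly along a subsequence.

Every set $T$ contains a $\delta$-net $T'$ with $\log|T'|\leq\Lambda d$. Dudley's bound for the modulus of continuity \cite[Section 1.3]{AT} gives
\begin{equation}\label{e:net}
M(T')\geq M(T)-\eps n .
\end{equation}
Let $Z$ be the compact convex set of the schemes that are constant on each interval $((j-1)S/p,jS/p]$ and take their values in $[\beta/p,\beta]$.

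In the interpolating model we take $m_j=n\zeta_j$, with $\zeta_0=\beta/p$ and $\zeta_{p+1}=\beta$. The remaining parameters form the vector
$$
\theta=(a_0,\dots,a_p,1/\zeta_1,\dots,1/\zeta_p)\in\Theta:=\R^{p+1}\times(0,+\infty)^p .
$$
We say that $\theta$ is \emph{ordered} if $\zeta_0\leq\zeta_1\leq\dots\leq\zeta_{p+1}$. The conjugate observables are
$$
O:=\Big(\big(\langle v_j(x),g_j\rangle\big)_{0\leq j\leq p},\ \big(-\zeta_j(\Phi_j-\Phi_{j-1})\big)_{1\leq j\leq p}\Big).
$$
They are Lipschitz in $g$, with a constant that depends neither on $d$ nor on $w$.

\subsection{Concentration}

\begin{lemma}\label{l:compare}
Let $\pi$ and $O$ be associated with $(E,\theta,w)$. Let $E'\subset E$, $\theta'\in\Theta$ and $w':E'\to\R$. Let $\underline m$ and $\overline m$ be the least and the largest of $m'_0,\dots,m'_{p+1}$. With $\Xi:=\langle\theta'-\theta,O\rangle+w'(x)-w(x)$,
$$
\frac1{\underline m}\log\E_\pi\big[\mathbf 1_{x\in E'}e^{\underline m\Xi}\big]\leq\Psi_{E'}(\theta',w')-\Psi_E(\theta,w)\leq\frac1{\overline m}\log\E_\pi\big[\mathbf 1_{x\in E'}e^{\overline m\Xi}\big].
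$$
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l:compare}]
Set $w'=-\infty$ outside $E'$ and
$$
\Xi_j:=\Phi'_j-\Psi_E(\theta,w)-\sum_{i=0}^j\frac{m_i}{m'_i}(\Phi_i-\Phi_{i-1}).
$$
Then $\Xi_{p+1}=\Xi$, and $\Xi_{-1}$ is the difference to be estimated. The definition of $\pi$ gives $e^{m_j'\Xi_{j-1}}=\E_\pi[e^{m'_j\Xi_j}\mid g_0,\dots,g_{j-1}]$. Apply Jensen's inequality at each step.
\end{proof}

Let $\nu$ be a probability measure with support $E$, where $\log|E|\leq\Lambda d$. Define
$$
f_\nu(\theta):=\frac1n\min_w\Big\{\Psi_E(\theta,w)-\int w\,d\nu\Big\}.
$$
The minimum is attained, because $\Psi_E\geq\max w$ and the expression is unchanged when a constant is added to $w$. At a minimizer the law of $x$ under $\pi$ is $\nu$. We call this $\pi$ the Gibbs law of $(\nu,\theta)$. A union bound gives
\begin{equation}\label{e:bounded}
0\leq f_\nu(\theta)\leq\Psi_E(\theta,0)/n\leq C(\theta),
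\end{equation}
where $C$ is locally bounded and independent of $d$ and $\nu$.

\begin{lemma}\label{l:extract}
Let $\nu_d$ be probability measures on $\Ball(R)$ with at most $e^{\Lambda d}$ atoms and no other mass. Along a subsequence there are sets $E_d$ of atoms with $\nu_d(E_d)\geq1/d$, a number $\rho$ and a convex function $\phi$ on $\Theta$ such that, with $\mu_d:=\nu_d(\cdot\mid E_d)$:
\begin{itemize}
\item[a.] $|x|^2\to\rho$ uniformly on $E_d$.
\item[b.] $f_{\mu_d}(\theta)\to\phi(\theta)$ and $\Psi_{E_d}(\theta,0)/n\to\phi(\theta)$ for every $\theta$.
\item[c.] If $\theta$ is ordered, $\phi$ is differentiable at $\theta$. Under the Gibbs law of $(\mu_d,\theta)$, $O/n\to\nabla\phi(\theta)$ in probability and $\E O/n\to\nabla\phi(\theta)$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l:extract}]
\emph{Step 1: three inequalities.} Fix $(\nu,\theta)$ and normalize a minimizer $w$ by $\Psi_E(\theta,w)=0$. Put $\psi(x):=-w(x)/n$ and $e(x):=\E_\pi[O\mid x]/n$. Let $E'\subset E$ and $\nu'=\nu(\cdot\mid E')$. Since $\Psi_{E'}(\theta,w)\leq0$,
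\begin{equation}\label{e:i}
f_{\nu'}(\theta)\leq\int\psi\,d\nu',\qquad\Psi_{E'}(\theta,0)/n\leq\max_{E'}\psi .
\end{equation}
The lower bound of Lemma \ref{l:compare} and Jensen's inequality give
\begin{equation}\label{e:ii}
f_{\nu'}(\theta')\geq\int\big(\psi+\langle\theta'-\theta,e\rangle\big)d\nu'+\frac{\log\nu(E')}{n\underline m}.
\end{equation}
Taking $E'=E$ shows that $f_\nu$ is convex, with subgradient $\int e\,d\nu$ at $\theta$. In the same way $\Psi_E(\cdot,0)$ is convex. By \eqref{e:bounded}, the functions $f_\nu$ and $\Psi_E(\cdot,0)/n$ are thus locally Lipschitz, uniformly in $d$ and $\nu$.

Now let $\theta$ be ordered. In \eqref{e:pi}, $U$ is affine in $g$ and each $\Phi_j$ is convex. Hence the law of $g$ given $x$ satisfies the hypothesis of Proposition \ref{p:BE}. Apply the upper bound of Lemma \ref{l:compare} with $w'=w-n\langle\theta'-\theta,e\rangle$. Then $\Xi$ is centered given $x$ and is $C|\theta'-\theta|$-Lipschitz in $g$. For $\theta'$ near $\theta$ we obtain
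\begin{equation}\label{e:iii}
f_\nu(\theta')\leq f_\nu(\theta)+\Big\langle\theta'-\theta,\int e\,d\nu\Big\rangle+C'|\theta'-\theta|^2,
\end{equation}
with $C'$ independent of $d$ and $\nu$.

\emph{Step 2: choice of $E_d$.} Let $(\theta^i)$ be dense in $\Theta$, and let $\psi^i$ be associated with $(\nu_d,\theta^i)$. By \eqref{e:bounded} and \eqref{e:i}, $\psi^i\geq0$. By \eqref{e:bounded} and \eqref{e:ii}, $\nu_d(\psi^i>C(\theta^i)+1)\to0$. Discard these exceptional atoms for $i\leq J_d$. Partition the others according to the values of $|x|^2,\psi^1,\dots,\psi^{J_d}$, with precision $1/J_d$. If $J_d\to\infty$ slowly enough, there are at most $d/2$ cells and their total mass is at least $1/2$. Let $E_d$ be a cell of mass at least $1/d$. Along a subsequence, $|x|^2$ and each $\psi^i$ converge uniformly on $E_d$ to constants.

Let $E'_d\subset E_d$ satisfy $\nu_d(E'_d)\geq d^{-2}$, and let $\nu_d'=\nu_d(\cdot\mid E_d')$. By \eqref{e:bounded}, \eqref{e:i} and \eqref{e:ii}, both $f_{\nu_d'}(\theta^i)$ and $\Psi_{E'_d}(\theta^i,0)/n$ tend to the limit of $\psi^i$. By the uniform Lipschitz bound,
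\begin{equation}\label{e:same}
f_{\nu'_d}\to\phi\quad\mbox{and}\quad\Psi_{E_d'}(\cdot,0)/n\to\phi\quad\mbox{on }\Theta,
\end{equation}
for a convex function $\phi$ that does not depend on the choice of $E'_d$. This proves a and b.

\emph{Step 3: proof of c.} Apply Step 1 to $(\mu_d,\theta)$. By \eqref{e:ii} and \eqref{e:iii}, $\phi$ is differentiable at $\theta$ and $\int e\,d\mu_d\to\nabla\phi(\theta)$. Let $z$ be a unit vector and $\eta>0$. Suppose that $E'_d=\{\langle z,e-\nabla\phi(\theta)\rangle>\eta\}$ has $\mu_d$-mass at least $1/d$ for infinitely many $d$. Then \eqref{e:i}, \eqref{e:ii} and \eqref{e:same} give, for all small $h>0$,
$$
\phi(\theta+hz)\geq\phi(\theta)+h\big(\langle z,\nabla\phi(\theta)\rangle+\eta\big),
$$
which is impossible. So $e(x)\to\nabla\phi(\theta)$ in probability. Finally $O/n-e(x)\to0$ in probability, by Proposition \ref{p:BE} applied conditionally on $x$.
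\end{proof}

Keep the notation of Lemma \ref{l:extract}, and let $\theta$ be ordered with $a_1,\dots,a_p>0$. The Gibbs law of $(\mu_d,\theta)$ can be realized by a diffusion. Draw $g_0$ from its marginal law, independently of $B$. Define $\Phi(s,y)$ on $[0,s_p]$ by \eqref{e:rec}, with
$$
\Phi(s_p,y)=\frac1{m_{p+1}}\log\sum_{x\in E_d}\exp\big(m_{p+1}(a_0X(x)+\langle x,y\rangle+w(x))\big).
$$
Solve
\begin{equation}\label{e:sde}
dY_s=m(s)u_s\,ds+dB_s,\qquad u_s=\nabla\Phi(s,Y_s),\qquad Y_0=0,
\end{equation}
and draw $x$ with probabilities proportional to the terms of the sum at $y=Y_{s_p}$. By Girsanov's theorem, $g_0$, the vectors $g_j=(Y_{s_j}-Y_{s_{j-1}})/a_j$ and $x$ have joint law $\pi$. By It\^o's formula,
\begin{equation}\label{e:ito}
\Phi_j-\Phi_{j-1}=\int_{I_j}\langle u,dB\rangle+\frac{m_j}2\int_{I_j}|u_s|^2ds .
\end{equation}

\begin{lemma}\label{l:overlap}
\begin{itemize}
\item[a.] For $1\le j\le p$, both $\int_{I_j}|u_s|^2ds$ and $\int_{I_j}\langle x,u_s\rangle ds$ converge in probability to $2\,\partial\phi/\partial\zeta_j$.
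\item[b.] $\E Q_j$ belongs to $[0,R^2]$ and is nonincreasing in $j$, and
$$\limsup_{d\to\infty}\sum_{j=1}^{p-1}\E|Q_j-\E Q_j|\leq8R^2\sqrt p .$$
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l:overlap}]
Let $\mathcal G_s$ be generated by $g_0$ and by $Y$ up to time $s$. Put $C_s:=\mathrm{Cov}(x\mid\mathcal G_s)$ and $N_s:=\nabla^2\Phi(s,Y_s)$. Differentiating \eqref{e:pde} once and twice, we find $u_s=\E[x\mid\mathcal G_s]$, $du_s=N_s\,dB_s$, and
$$
C_s=\E\Big[C_{s_p}+\int_s^{s_p}N^2\,\Big|\,\mathcal G_s\Big],\qquad
N_s=\E\Big[m_{p+1}C_{s_p}+\int_s^{s_p}mN^2\,\Big|\,\mathcal G_s\Big].
$$
Thus $0\preceq m_0C_s\preceq N_s$. For the Hilbert--Schmidt norm,
\begin{equation}\label{e:HS}
\E\int_0^{s_p}\|C_s\|^2ds\leq m_0^{-2}\,\E|u_{s_p}-u_0|^2\leq R^2/m_0^2\to0 .
\end{equation}
The first limit in a follows from \eqref{e:ito} and Lemma \ref{l:extract}c, since the stochastic integral is bounded in $L^2$. The second follows from \eqref{e:HS}, since $\E\langle x-u_s,u_s\rangle^2\leq R^2\,\E\|C_s\|$.

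Next, $\E Q_j=\E\,\mathrm{Tr}\,C_{s_j}$, which gives the first part of b. Let $\eta_j^2:=\E|u_{s_{j+1}}-u_{s_j}|^2$, so that $\sum_j\eta_j^2\leq R^2$. For $s\in I_{j+1}$,
$$
C_{s_j}=\E[C_s\mid\mathcal G_{s_j}]+\mathrm{Cov}(u_s\mid\mathcal G_{s_j}).
$$
Averaging over $s$ and using \eqref{e:HS}, we get $\E\|C_{s_j}\|\leq\eta_j^2+o(1)$. Given $\mathcal G_{s_j}$, the variable $\langle x,x'_j\rangle$ has mean $|u_{s_j}|^2$ and variance at most $3R^2\|C_{s_j}\|$. Moreover $|u_{s_j}|^2$ is within $2R\eta_j$, in $L^1$, of the average of $|u_s|^2$ over $I_{j+1}$, and this average tends to a constant by a. Hence $Q_j=\rho-\langle x,x_j'\rangle+o(1)$ is within $4R\eta_j+o(1)$ of a constant in $L^1$. We conclude by the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Depth and controls}

With $E_d$, $\rho$ and $\phi$ as in Lemma \ref{l:extract}, set
$$
\tilde\phi:=\phi-\frac{\zeta_0}2\,t-\frac\rho2\sum_{j=1}^p\zeta_j(s_j-s_{j-1}).
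$$

\begin{lemma}\label{l:lower}
There is $\zeta\in Z$ such that
$$
\limsup\,\big(W_{n\zeta}(E_d)+c(n\zeta)\big)/n\leq\liminf M(E_d)/n+\eps .
$$
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l:lower}]
Fix $\zeta_j=j\beta/p$ for $1\leq j\leq p$, so that $\zeta_0=\zeta_1$ and $\zeta_p=\zeta_{p+1}$. Consider $\tilde\phi$ as a function of $(t,s_1,\dots,s_p)$. It is continuous on the closed cone $\{t\geq0,\ 0\leq s_1\leq\dots\leq s_p\}$. It is $\mathcal C^1$ in the interior, because the gradient of a convex function is continuous on the set where it exists.

By \eqref{e:ibp} and Lemma \ref{l:extract}c, the limits $q_j:=\lim\E Q_j$ exist in the interior for $1\leq j<p$, and
$$
\partial_{s_j}\tilde\phi=\frac\beta{2p}q_j\quad(j<p),\qquad\partial_{s_p}\tilde\phi=0,\qquad
\partial_t\tilde\phi=\frac\beta{2p}\lim\sum_{j=1}^{p-1}\E\Gamma(Q_j).
$$
So the $q_j$ are continuous. By Lemma \ref{l:overlap}b, $R^2\geq q_1\geq\dots\geq q_{p-1}\geq0$ and, as $\Gamma$ is $S$-Lipschitz,
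$$
\partial_t\tilde\phi\geq\frac\beta{2p}\sum_{j=1}^{p-1}\Gamma(q_j)-\eps .
$$

By Peano's theorem we can solve, for $0\leq\tau<1$,
$$
t=1-\tau,\qquad\dot s_j=\Gamma'(q_j)\quad(j<p),\qquad\dot s_p=S,\qquad s_j(0)=j/p^2 .
$$
The solution stays in the interior of the cone, since $0\leq\dot s_1\leq\dots\leq\dot s_p=S$. Along it,
$$
\frac{d\tilde\phi}{d\tau}\leq-\frac\beta{2p}\sum_{j=1}^{p-1}\big(\Gamma(q_j)-\dot s_jq_j\big)+\eps=-\frac\beta{2p}\sum_{j=1}^{p-1}\Gamma^*(\dot s_j)+\eps .
$$
Let $\sigma_j$ be $\int_0^1\dot s_j\,d\tau$ rounded up to a multiple of $S/p$. The function $\Gamma^*$ is convex and nonincreasing, and $0\leq\partial_{s_j}\tilde\phi\leq\beta R^2/2p$. Integrating, we therefore obtain
\begin{equation}\label{e:char}
\tilde\phi(0,\sigma)+\frac\beta{2p}\sum_{j=1}^{p-1}\Gamma^*(\sigma_j)\leq\tilde\phi(1,0)+\eps .
\end{equation}

Let $\zeta=j\beta/p$ on $(\sigma_{j-1},\sigma_j]$, with $\sigma_0=0$. Then $\zeta\in Z$ and $c(\zeta)=\frac\beta{2p}\sum_{j=0}^{p-1}\Gamma^*(\sigma_j)$. By \eqref{e:PsiW} and Lemma \ref{l:extract}a,b, $\limsup W_{n\zeta}(E_d)/n\leq\tilde\phi(0,\sigma)$. At $(t,s)=(1,0)$, Proposition \ref{p:BE} gives
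$$
\Psi_{E_d}(\theta,0)\leq M(E_d)+m_0/2+\Lambda n/\beta,
$$
so that $\tilde\phi(1,0)\leq\liminf M(E_d)/n+\eps$. The lemma now follows from \eqref{e:char}.
\end{proof}

A \emph{control for $T$} is a pair $(x,u)$, where $x$ is a random point of $T$ and $u$ is adapted to $B$ with $|u|\leq R$. The point $x$ may depend on $B$ and on additional randomness. For $\zeta\in Z$ we put
\begin{align*}
H_\zeta(x,u)&:=\frac{G_{n\zeta}(x,u)+c(n\zeta)}n\\
&\phantom{:}=\frac1n\Big(\langle x,B_S\rangle-\int\langle u,dB\rangle\Big)+\frac12\int_0^S\zeta(s)\big(D(s)-|x-u_s|^2\big)ds .
\end{align*}
This is affine in $\zeta$ and concave in $(x,u)$.

\begin{proposition}\label{p:certificate}
If $(x,u)$ are controls for $T_d$ such that $\Prob\big(\min_{\zeta\in Z}H_\zeta(x,u)\geq v\big)\to1$, then $\limsup M(T_d)/n\geq v-\eps$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{p:certificate}]
Let $\hat x$ be a nearest point to $x$ in the net $T'_d$. By \eqref{e:round}, the event $\Omega_d=\{\min_ZH_\zeta(\hat x,u)\geq v-\eps\}$ has probability tending to one. Apply Lemma \ref{l:extract} to the law of $\hat x$ given $\Omega_d$, and take $\zeta$ from Lemma \ref{l:lower}. With probability at least $1/2d$, the event $\Omega_d$ occurs and $\hat x\in E_d$. In that case
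$$
\max_{E_d}G_{n\zeta}(\cdot,u)+c(n\zeta)\geq(v-\eps)n .
$$
Lemma \ref{l:control} and Markov's inequality give
$$
W_{n\zeta}(E_d)+c(n\zeta)\geq(v-\eps)n-\frac{p\log(2d)}{n\beta}.
$$
Since $E_d\subset T_d$, Lemma \ref{l:lower} concludes.
\end{proof}

We now construct controls. In the setting of Lemma \ref{l:extract}, take $a_0=0$ and $a_j^2=S/p$ for $j\geq1$. Identify $\zeta\in Z$ with $(\zeta_1,\dots,\zeta_p)$, and set $F(\zeta):=\tilde\phi+c(\zeta)$. This function is differentiable at every point of $Z$. By \eqref{e:PsiW},
\begin{equation}\label{e:F}
F(\zeta)\geq\limsup\,\big(W_{n\zeta}(E_d)+c(n\zeta)\big)/n .
\end{equation}

\begin{lemma}\label{l:tangent}
For each $\zeta\in Z$ there are controls $(x,u)$ for $E_d$ and a deterministic affine function $h$ on $Z$ such that $\max_{\zeta'\in Z}|H_{\zeta'}(x,u)-h(\zeta')|\to0$ in probability, and
$$
h(\zeta')\geq F(\zeta)+\langle\nabla F(\zeta),\zeta'-\zeta\rangle-\Lambda/\beta\qquad\mbox{for all }\zeta'\in Z .
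$$
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l:tangent}]
Take $(x,u)$ from \eqref{e:sde}. As $a_0=0$, $u$ is adapted to $B$. By Lemmas \ref{l:extract}a and \ref{l:overlap}a, in probability,
$$
\frac12\int_{I_j}\big(D(s)-|x-u_s|^2\big)ds\ \longrightarrow\ \frac12\int_{I_j}D-\frac{\rho S}{2p}+\frac{\partial\phi}{\partial\zeta_j}=\frac{\partial F}{\partial\zeta_j}.
$$
Also $\langle x,B_S\rangle=\sum_ja_j\langle x,g_j\rangle-n\int\zeta\langle x,u\rangle$. By Lemmas \ref{l:extract}c and \ref{l:overlap}a, $\langle x,B_S\rangle/n$ therefore converges in probability to the limit of its mean. So $H_\cdot(x,u)$ converges to an affine function $h$ with gradient $\nabla F(\zeta)$, and $h(\zeta)=\lim\E H_\zeta(x,u)$.

It remains to bound $h(\zeta)$. By \eqref{e:ito}, $\E\Phi_p=\Psi_{E_d}+\frac12\E\int m|u|^2$. The quantity $m_{p+1}\E(\Phi_p-U)$ is the conditional entropy of $x$, so it is at most $\Lambda d$. Since $U=\langle x,B_S\rangle+\int m\langle x,u\rangle+w(x)$ and $\E\langle x,u_s\rangle=\E|u_s|^2$, we get
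$$
\frac1n\E\langle x,B_S\rangle\geq f_{\mu_d}(\theta)-\frac12\E\int\zeta|u|^2-\frac\Lambda\beta .
$$
Adding $c(\zeta)-\frac12\int\zeta\,(\E|x|^2-\E|u|^2)$ to both sides and passing to the limit gives $h(\zeta)\geq F(\zeta)-\Lambda/\beta$.
\end{proof}

\subsection{Main results}

\begin{theorem}\label{t:BM}
Let $X$ satisfy the assumptions of Section 2 and let $R>0$. There is a sequence $\epsilon_d\to0$, depending only on $\mathbf r$ and $R$, such that for all nonempty compact sets $A_0,A_1\subset\Ball(R)\subset\R^d$ and all $\alpha\in[0,1]$,
$$
M\big((1-\alpha)A_0+\alpha A_1\big)\geq(1-\alpha)M(A_0)+\alpha M(A_1)-\epsilon_d\sqrt d .
$$
\end{theorem}

\begin{proof}[Proof of Theorem \ref{t:BM}]
Otherwise there are $A_0,A_1,\alpha_d$, depending on $d$ along a subsequence, such that $\alpha_d\to\alpha$, $M(A_i)/n\to v_i$ and
\begin{equation}\label{e:contra}
\lim M\big((1-\alpha_d)A_0+\alpha_dA_1\big)/n<(1-\alpha)v_0+\alpha v_1 .
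\end{equation}

Fix $i\in\{0,1\}$. Let $\nu_d$ be the law of a maximizer of $X$ on the net $A_i'$, and let $E_d$ be given by Lemma \ref{l:extract}. The maxima of $X$ over $E_d$ and over $A_i'$ coincide with probability at least $1/d$. By Gaussian concentration, $M(E_d)\geq M(A'_i)-4\sqrt{\log d}$. Then \eqref{e:F}, Proposition \ref{p:guerra} and \eqref{e:net} show that $F\geq v_i-\eps$ on $Z$.

Apply Lemma \ref{l:tangent} at a minimizer $\zeta$ of $F$ on $Z$. There $\langle\nabla F(\zeta),\zeta'-\zeta\rangle\geq0$ for all $\zeta'\in Z$. We obtain controls $(x_i,u_i)$ for $A_i$ such that
$$
\Prob\big(\min_{\zeta'\in Z}H_{\zeta'}(x_i,u_i)\geq v_i-\eps\big)\to1 .
$$

Do this for $i=0$, and then for $i=1$ along a further subsequence, with the same Brownian motion $B$. The pair $(1-\alpha_d)(x_0,u_0)+\alpha_d(x_1,u_1)$ is a control for $(1-\alpha_d)A_0+\alpha_dA_1$. By concavity of $H_{\zeta'}$, it satisfies the hypothesis of Proposition \ref{p:certificate} with $v=(1-\alpha)v_0+\alpha v_1-\eps$. So the left side of \eqref{e:contra} is at least its right side minus $\eps$. Letting $p\to\infty$ and then $\delta\to0$ gives a contradiction.
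\end{proof}

\begin{theorem}\label{t:convex}
Under the same assumptions, there is a sequence $\epsilon_d\to0$, depending only on $\mathbf r$ and $R$, such that for every convex body $K\subset\Ball(R)\subset\R^d$,
$$
\cP(K)-\epsilon_d\sqrt d\leq M(K)\leq\cP(K).
$$
\end{theorem}

\begin{proof}[Proof of Theorem \ref{t:convex}]
The upper bound is Proposition \ref{p:guerra}. Letting $m\to0$ shows that $\cP(K)\leq R\sqrt{Sd}$. So if the lower bound fails, there are convex bodies $K_d$ such that $\cP(K_d)/n\to v$ and $\lim M(K_d)/n<v$.

Let $\zeta^1,\dots,\zeta^J$ be a $\delta$-net of $Z$ for the uniform norm. Fix $i\le J$ and put $m=n\zeta^i$. Consider the interpolating model on the net $K'_d$ with $a_0=0$, $a_j^2=S/p$ and $w=-\kappa|x|^2/2$. Let $\nu_d$ be the law of $x$ under $\pi$, and let $E_d$ be given by Lemma \ref{l:extract}. Lemma \ref{l:compare} with $\Xi=0$, together with \eqref{e:PsiW} and \eqref{e:roundW}, gives
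$$
\Psi_{E_d}(\theta,w)\geq\Psi_{K'_d}(\theta,w)-\frac{\log d}{m_0}\geq W_m(K_d)-\eps n-o(1).
$$
Hence the function $F$ attached to $E_d$ satisfies $F(\zeta^i)\geq v-\eps$. Lemma \ref{l:tangent} provides controls $(x_i,u_i)$ for $K_d$ whose affine limit $h_i$ satisfies $h_i(\zeta^i)\geq v-\eps$. We do this successively for $i=1,\dots,J$, extracting subsequences and keeping the same Brownian motion.

By the definition of $H$, each $h_i$ is $\frac12(1+4R^2S)$-Lipschitz for the uniform norm. Thus $\max_ih_i\geq v-\eps$ on $Z$. By the minimax theorem there is a probability vector $(\omega_i)$ such that $\sum_i\omega_ih_i\geq v-\eps$ on $Z$.

Since $K_d$ is convex, $\sum_i\omega_i(x_i,u_i)$ is a control for $K_d$. By concavity of $H_\zeta$, it satisfies the hypothesis of Proposition \ref{p:certificate} at level $v-\eps$. Therefore $\lim M(K_d)/n\geq v-\eps$, and we obtain a contradiction by letting $p\to\infty$ and then $\delta\to0$.
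\end{proof}

\begin{remark}
The field $-X$ has the same law as $X$, and its maximum has variance at most one. So Theorem \ref{t:convex} gives $\min_KX=-\cP(K)+o_{\Prob}(\sqrt d)$. In particular, for any fixed $\eta>0$ and with probability tending to one, $K$ contains no critical point of any index below $-\cP(K)-\eta\sqrt d$. Our proofs give no rate for $\epsilon_d$, and we do not know whether Theorem \ref{t:BM} holds with $\epsilon_d=0$.
\end{remark}

For a compact set $T$, let $b(T)$ be the average of $\max_{x\in T}\langle x,\xi\rangle$ over the unit vectors $\xi$. Thus $\Ball(b(T))$ is the ball with the same mean width as $T$.

\begin{corollary}\label{c:extremal}
Fix $R$ and $L$. Under the assumptions of Section 2 the following bounds hold, uniformly in the sets.
\begin{itemize}
\item[a.] For every nonempty compact set $T\subset\Ball(R)$, $M(T)\leq M(\Ball(b(T)))+o(\sqrt d)$.
\item[b.] Let $K=-K$ be a convex body whose inscribed ellipsoid of maximal volume is $\Ball(L/(2\sqrt d))$. Then $M(K)\leq M([0,L/\sqrt d]^d)+o(\sqrt d)$.
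\end{itemize}
\end{corollary}

\begin{proof}[Proof of Corollary \ref{c:extremal}]
a) By Lemma \ref{l:control} and the concavity of $G_m$, the functional $W_m$ is concave under Minkowski addition. It is rotation invariant, and it is continuous by \eqref{e:roundW}. By Hadwiger's theorem \cite[Section 3.3]{S}, $\Ball(b(T))$ is a limit of Minkowski averages of rotated copies of the convex hull of $T$. Hence $W_m(T)\leq W_m(\Ball(b(T)))$ for every $m$. Apply Proposition \ref{p:guerra} to $T$ and Theorem \ref{t:convex} to the ball.

b) By John's theorem \cite{Ba} there are unit vectors $e_i$ and positive weights $c_i$ such that $\sum c_ie_ie_i^{\top}=\mathrm{Id}$, $\sum c_i=d$, and $\langle x,e_i\rangle\in I:=[-L/(2\sqrt d),L/(2\sqrt d)]$ for $x\in K$. Then
$$
G_m(x,u)=\sum_ic_i\,G_m\big(\langle x,e_i\rangle,\langle u,e_i\rangle\big),
$$
where the $i$th term is the one-dimensional functional driven by $\langle B,e_i\rangle$. Lemma \ref{l:control} gives $W_m(K)\leq d\,W_m(I)$. The right side equals $W_m(I^d)$, because \eqref{e:rec} factorizes over the coordinates. Apply Proposition \ref{p:guerra} to $K$ and Theorem \ref{t:convex} to $I^d$, and use stationarity.
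\end{proof}

\begin{remark}
For constant $m$, the two inequalities for $W_m$ in this proof are known properties of the Wills functional \cite{AHY}. For volume, item b is Ball's theorem \cite{Ba}.
\end{remark}

\subsection{Example: the cube}\label{s:example}

Let $T_d=[0,L/\sqrt d]^d$. We have $W_m(\lambda T)=\lambda W_{\lambda m}(T)$ for $\lambda>0$, and $W_m$ is additive on products. Hence $\cP(T_d)=\sqrt d\,\cP([0,L])$, and Theorem \ref{t:convex} gives
$$
\lim_{d\to\infty}\frac{M(T_d)}{\sqrt d}=\inf_\zeta\Big\{W_\zeta([0,L])+\frac12\int_0^S\zeta D\Big\},
$$
where $W_\zeta$ is computed in dimension one. For the Bargmann--Fock field, $\mathbf r(q)=e^{-Sq/2}$ and $D(s)=S^{-1}\log(S/s)$. Constant schemes then bound the limit from above by
$$
\inf_{\zeta>0}\Big\{\frac1\zeta\log\Big(1+\zeta L\sqrt{\frac S{2\pi}}\Big)+\frac\zeta2\Big\}.
$$

The ball of radius $L/\sqrt{2\pi e}$ has the same volume as $T_d$ up to a factor $e^{o(d)}$, so the two sets have the same $k$-complexity in the sense of \cite{AD}. For any set $T$ with at least two points and any covariance as in Section 2, the Sudakov--Fernique inequality gives
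$$
\sqrt{\Gamma'(\mathrm{diam}(T)^2/2)}\leq\frac{M(T)}{\E\max_{x\in T}\langle x,B_1\rangle}\leq\sqrt S .
$$
The denominator is $L\sqrt{d/2\pi}$ for the cube, and is equivalent to $L\sqrt{d/(2\pi e)}$ for the ball. So the ratio of their depths tends to $\sqrt e$ when $d\to\infty$ and then $L\to0$.

\end{document}
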